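# The Price of Exhaustive Sampling for MAX-SNP Problems of Higher Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Karger and Karpinski used exhaustive sampling to approximate dense instances of MAX-SNP problems, and noted that it is not obvious what "dense" should mean for this class. We consider the reading in which the optimum is a constant fraction of all tuples, and we let the solution consist of relations of arity $a\ge2$. The familiar quantity $1/\epsilon^2$ then becomes $(1/\epsilon)^{2^a}$.

For one fixed problem, the $(a+1)$-dimensional Gale–Berlekamp switching game, we prove that estimating the optimum within $\epsilon$ requires inspecting $(1/\epsilon)^{2^a-o(1)}$ elements. Under the Satisfiability Hypothesis it also requires time $2^{(1/\epsilon)^{2^a-o(1)}}$. A randomized algorithm attains both exponents. It applies to every MAX-SNP problem of arity $a$ in which each quantified relation always occurs with the same arguments.

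## 1 Introduction

A problem in MAX-SNP, in the syntactic sense of [PY91], is given by a quantifier-free formula $\varphi$. The input is a relational structure $G$ on a universe $V$ of size $n$, and the goal is to compute
$$\max_S\ \bigl|\{x\in V^r:\varphi(x,G,S)\}\bigr|,$$
where $S$ ranges over tuples of relations on $V$. We call the largest arity of a relation in $S$ the *arity* of the problem. MAX-CUT has arity 1, since a cut is a set of vertices.

Arora, Karger and Karpinski [AKK95, Section 4.1] regard each entry of $S$ as a Boolean variable. They call an instance dense if a constant fraction of the tuples of variables carry a constraint, and they give a polynomial time approximation scheme (PTAS) for such instances. Later work lowered the cost. For MAX-CUT, additive error $\epsilon n^2$ can be achieved in time $O(n^2)+2^{O(1/\epsilon^2)}$ [MS08], and a sample of $O(1/\epsilon^2)$ vertices determines the value to this accuracy [BK26].

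The syntax suggests a more generous notion, namely that the optimum is $\Omega(n^r)$. Additive error $\epsilon n^r$ again gives a PTAS. In arity 2 or more, such instances can be very sparse in the sense of [AKK95]. We ask how far exhaustive sampling extends to them, and at what price.

### 1.1 Our Results

Write $x_{-i}$ for the tuple $x$ with coordinate $i$ deleted.

**Definition 1.1** *An instance of* SWITCH($a$) *is an array $K:V^{a+1}\to\{\pm1\}$. Its value is*
$$\operatorname{val}(K)=\max_{s_0,\dots,s_a:V^a\to\{\pm1\}}\ \mathbb E_{x}\Bigl[K(x)\prod_{i=0}^a s_i(x_{-i})\Bigr].$$

The array is a cube of lights, with a switch for every axis-parallel line. The largest fraction of lights that can be turned on is $(1+\operatorname{val}(K))/2\ge 1/2$. So this is a MAX-SNP problem of arity $a$, and all of its instances are dense in the generous sense. The case $a=1$ is the classical Gale–Berlekamp game, a signed bipartite MAX-CUT.

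**Definition 1.2** *A MAX-SNP problem is* partite *if each relation in $S$ occurs in $\varphi$ with only one tuple of variables as its arguments.*

SWITCH($a$) is partite. An algorithm *estimates* a problem if, for every instance and every $\epsilon\in(0,1/2)$, it outputs the optimum within $\epsilon n^r$ with probability at least $2/3$. For SWITCH($a$) this amounts to estimating $\operatorname{val}(K)$ within $2\epsilon$. An algorithm *touches* an element of $V$ if it reads an input entry involving that element.

**Theorem 1.3** *Fix $a\ge2$ and $p<2^a$. No algorithm, adaptive or not, estimates* SWITCH($a$) *while touching $O(\epsilon^{-p})$ elements.*

The Satisfiability Hypothesis (SH) [SH90] says that for no $\delta>0$ can the satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\delta}})$. It is consistent with the recent refutation of the Exponential Time Hypothesis; see [MIT26].

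**Theorem 1.4** *Fix $a\ge2$ and $p<2^a$. Under SH, no deterministic algorithm estimates* SWITCH($a$) *in time $2^{O(\epsilon^{-p})}n^{O(1)}$. Under randomized SH, no randomized algorithm does.*

Both exponents are exact. The notation $\tilde O$ hides factors polylogarithmic in $1/\epsilon$.

**Theorem 1.5** *Every partite MAX-SNP problem of arity $a$ can be estimated by a randomized algorithm that touches $\tilde O(\epsilon^{-2^a})$ elements, reads $\tilde O(\epsilon^{-2^{a+1}})$ entries nonadaptively, and runs in time $2^{\tilde O(\epsilon^{-2^a})}$. In time $2^{\tilde O(\epsilon^{-2^a})}n^a$ one can also find a solution that is within $\epsilon n^r$ of the optimum with probability at least $2/3$.*

Here sampling an element or reading an entry takes unit time. The number of entries is optimal too.

**Theorem 1.6** *Fix $a\ge2$ and $p<2^{a+1}$. No nonadaptive algorithm estimates* SWITCH($a$) *by reading $O(\epsilon^{-p})$ entries.*

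Thus the optimal sample size is about $\epsilon^{-4}$ for the three-dimensional switching game, $\epsilon^{-8}$ in dimension four, and $\epsilon^{-16}$ in dimension five.

The lower bounds come from one reduction. View each table $s_i$ as a player who sees every coordinate except one. A quadratic program in $N$ variables is a game with one player, whose answer has $N$ bits. We show that adding a player replaces the answer length by its square root, and changes the value only by a known affine map. With $a$ players the length is about $N^{1/2^{a-1}}$. One last player reduces answers of length $M$ to single bits and scales the value by about $M^{-1/2}$. So accuracy $\epsilon\approx N^{-1/2^a}$ suffices to approximate the original program.

The algorithm applies exhaustive sampling recursively. Each element chooses all the table entries that involve it by solving a problem of arity $a-1$. The main point is a count showing that each level of recursion only squares the number of entries to be guessed.

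### Related Work

For arity 1, sample bounds were developed in [GGR98, AFKK03, RV07, MS08]. Bender and Krauthgamer [BK26] reached $O(\epsilon^{-2})$ for MAX-CUT, matching the known lower bound. We know of no earlier sample lower bound with exponent above 2 for a fixed MAX-SNP problem.

Optimization over relations of higher arity has been studied as *nondeterministic testing* [LV13]. The closest work is that of Karpinski and Markó [KM15], who bound the sample size for hypergraphs by a tower of height linear in the arity. Their class of problems is wider than ours, and $\operatorname{val}(K)$ is a partite form of their relaxed hypergraph cut norm. Carenini and Seth [CS26] obtain polynomial bounds for the related task of estimating distance to a testable graph property. Extremal values of the three-dimensional switching game appear in [Dum24].

Our games use the number-on-the-forehead model [CFL83]. Two provers with independent questions and answers of about $\sqrt N$ bits appear in [AIM14]; Lemma 2.2 achieves this compression in a form that can be iterated. Encoding answers so that a further prover can check them is the idea of proof composition [AS98], and decoding along lines goes back to [BF90]. Lemma 2.3 uses the majority random access code (see [ALMO08]). Section 4 uses successive best responses to a sample, as in [GGR98], and uniform convergence of their values, as in [RV07, BK26].

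## 2 Embedding Quadratic Programs in the Switching Game

A *game* with $r$ players and *length* $N$ has finite question sets $X_1,\dots,X_r$. A point $x$ is drawn uniformly from their product. Player $i$ sees the *view* $x_{-i}$ and answers with two strings in $\{\pm1\}^N$, one on *side* 0 and one on side 1. A strategy $m$ therefore assigns a sign to each *variable* $(b,i,v,j)$, where $b$ is a side, $i$ a player, $v$ a view and $j\le N$ an address.

For each $x$ the game specifies a rational weight $w(x)\in[-1,1]$ and two variables $A_0(x),A_1(x)$. The variable $A_b(x)$ lies on side $b$, belongs to some player $i$, and has view $x_{-i}$. The value of the game is
$$\operatorname{val}(G)=\max_m\ \mathbb E_x\bigl[w(x)\,m(A_0(x))\,m(A_1(x))\bigr].$$
We write $w(x)=\sigma(x)|w(x)|$ with $\sigma(x)=\pm1$. A game with one player is a bipartite quadratic program whose terms are indexed by $X_1$.

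Throughout this section $a\ge2$ and an integer $d\ge1$ are fixed, and implied constants may depend on them.

**Lemma 2.1 (Parity Gadget)** *Let $\sigma=\pm1$, and let $u_1,\dots,u_{2h}$ be $\pm1$ inputs, each placed on a side. There is a quadratic form $\Gamma(u,z)$, with $3h$ auxiliary $\pm1$ variables on each side, such that*
$$\max_z\Gamma(u,z)=c_h+2\sigma\, u_1\cdots u_{2h},$$
*where $c_h$ depends only on $h$. The form has one* outer *term for each input, joining it to an auxiliary variable, and $9h^2+3h$* inner *terms on auxiliary variables alone. Each term joins opposite sides and has a coefficient of absolute value at most $8h+2$. Only the sign of one coefficient depends on $\sigma$.*

**Proof:** Replacing $u_1$ by $\sigma u_1$, we may assume $\sigma=1$. Let $b(i)$ be the side of $u_i$, and let $z^b\in\{\pm1\}^{3h}$ be the auxiliary variables on side $b$. Put $L(z)=\sum_{i\le2h}z_i+2\sum_{i>2h}z_i$ and
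$$\Gamma=2\sum_{i\le 2h}u_i z_i^{1-b(i)}+(8h+2)\sum_{i\le3h}z^0_iz^1_i-L(z^0)L(z^1).$$
If $z_i^1\ne z_i^0$, flipping $z_i^1$ gains $16h+4$ in the middle sum. It loses at most $4$ in the first sum and at most $16h$ in the product. So we may take $z^0=z^1=z$.

Suppose exactly $t$ of $z_1,\dots,z_{2h}$ equal $-1$. Their sum is $2h-2t$, while $2\sum_{i>2h}z_i$ ranges over $-2h,-2h+4,\dots,2h$. The least possible $L(z)^2$ is therefore $0$ for even $t$ and $4$ for odd $t$. Each disagreement $z_i\ne u_i$ costs 4. Apart from the constant middle sum, the maximum is thus $4h$ if $\prod u_i=1$ and $4h-4$ otherwise. ■

### 2.1 Adding a Player

**Lemma 2.2 (Square Root Lemma)** *From a game $G$ with $r$ players and length $N$, one can construct in polynomial time a game $G'$ with $r+1$ players and length $O(\sqrt N)$, and numbers $C$ and $\theta=\Omega(N^{-3/(2d)})$, such that*
$$\operatorname{val}(G')=C+\theta\operatorname{val}(G).$$

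**Proof:** Let $\kappa=\lceil\sqrt N\rceil$. Let $\ell\ge4$ be the least power of two with $\ell^d\ge2^dd!\,\kappa$, and let $F$ be the field with $\ell$ elements. Then $\ell^d=O(\sqrt N)$.

*The code.* Consider the linear equations saying that a function on $F^d$ sums to zero along every affine line. Every polynomial of total degree at most $\ell-2$ satisfies them, because $\sum_{t\in F}t^e=0$ for $0\le e\le\ell-2$. So the solution space over $F$ has dimension at least $\binom{\ell-2+d}{d}\ge\kappa$. The equations have $0,1$ coefficients, so the dimension over $\mathbb F_2$ is the same.

Hence there is a set of $\kappa$ *information points* on which binary solutions take all possible values. We write binary solutions multiplicatively, as functions $c:F^d\to\{\pm1\}$, and call them codewords. They satisfy
$$c(\alpha)=\prod_{t\ne0}c(\alpha+tg)\qquad\text{for all }\alpha\text{ and all }g\ne0.\tag{1}$$
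Let $h=\ell-1$, and let $D$ contain one nonzero vector from each one-dimensional subspace of $F^d$. For each $\alpha$, the sets $\{\alpha+tg:t\ne0\}$ with $g\in D$ have size $h$ and partition $F^d\setminus\{\alpha\}$.

*The new game.* Name the addresses of $G$ by pairs $(\alpha,j)$, where $\alpha$ is an information point and $j\le\kappa$. The new question set is
$$Y=(\{0,1\}\times F^d)\ \sqcup\ (D\times\{\text{inner terms of }\Gamma\}).$$
For an old player $i$ and an old view $v$, let $c_{b,i,v,j}(\xi)$ be the bit on side $b$ and at address $j$ that the player gives on the new view $(v,(b,\xi))$. The new player sees $x$. That player's answer holds the auxiliary variables of one gadget for each $g\in D$. Length $3\ell^d$ is enough for every player.

Fix $x$. Write $A_b(x)=(b,i_b,v_b,(\alpha_b,j_b))$ and $c^{b}=c_{b,i_b,v_b,j_b}$. Gadget $g$ has sign $\sigma(x)$. Its $2h$ inputs are $c^{b}(\alpha_b+tg)$, for $b\in\{0,1\}$ and $t\neq0$.

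On the question $(b,\alpha_b+tg)\in Y$, the payoff is the outer term of that input. On the question $(g,\text{inner term})$, it is that term of gadget $g$. All these coefficients are multiplied by $|w(x)|/(8\ell)$. The two questions $(b,\alpha_b)$ get weight 0. Each payoff involves only answers to the question actually drawn, so this defines a game.

*The value.* Fix arbitrary answers of the old players. For each $g\in D$, define a strategy for $G$ by
$$m^g(b,i,v,(\alpha,j))=\prod_{t\ne0}c_{b,i,v,j}(\alpha+tg).$$
The new player can optimize each gadget separately for each $x$. By Lemma 2.1 the resulting payoff is
$$\frac{|D|}{8\ell|Y|}\Bigl(c_h\,\mathbb E_x|w(x)|+2\,\mathbb E_{g}\,\mathbb E_x\bigl[w(x)\,m^g(A_0(x))\,m^g(A_1(x))\bigr]\Bigr).$$
The double expectation is at most $\operatorname{val}(G)$. By (1), it equals $\operatorname{val}(G)$ when the functions $c_{b,i,v,j}$ are codewords extending an optimal strategy. Finally $|Y|=O(\ell^2|D|)$, so $\theta=|D|/(4\ell|Y|)=\Omega(\ell^{-3})$. ■

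### 2.2 Reducing Answers to One Bit

For the moment we allow arrays $K:X_0\times\dots\times X_a\to[-1,1]$, where each $X_i$ carries a probability distribution. In a *pinned* array, each table $s_i$ must equal 1 on a prescribed set $Z_i$ of its entries. The value is as in Definition 1.1, subject to these pins.

**Lemma 2.3** *Let $G$ be a game with $a$ players and length $N$, and let $0<\eta\le1$. There are a pinned array $K$ and numbers $C$ and $\theta=\Theta(\eta/\sqrt N)$ such that*
$$|\operatorname{val}(K)-C-\theta\operatorname{val}(G)|=O(\theta\eta^{1/3}).$$
*The array has $2^{O(N)}$ times as many entries as $G$ has question tuples.*

**Proof:** Let $M=4N+1$. Fix a player $i$ and a view $v$. For each of the $2N$ variables $A$ belonging to $(i,v)$, let $\mu(A)$ be the fraction of $x_i\in X_i$ for which the question $(x_i,v)$ uses $A$. Since $\sum_A\mu(A)\le2$, we can partition $[M]$ into nonempty blocks $B(A)$ with $|B(A)|\ge N\mu(A)$.

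Let $X_0=[a]\times\{\pm1\}^M$, with the uniform distribution, and write its points as $(\iota,\zeta)$. For $i\ge1$, pin $s_i$ wherever $\iota\ne i$. For a variable $A$ of player $i$, put
$$H_A(\iota,\zeta)=\mathbf 1[\iota=i]\cdot\frac1{|B(A)|}\sum_{t\in B(A)}\zeta_t .$$
For $i\ge1$, enlarge $X_i$ by a copy of $[M]$. The old and new parts each get mass $1/2$, spread uniformly. For $x=(x_1,\dots,x_a)$ define $K(\cdot,x)$ as follows.

- If every coordinate is old, it is $\frac\eta2|w(x)|\,(H_{A_0(x)}+\sigma(x)H_{A_1(x)})$.
- If $x_i=t\in[M]$ is the only new coordinate, it is $H_A$, where $A$ is the variable of $(i,x_{-i})$ whose block contains $t$.
- Otherwise it is 0.

Fix $s_1,\dots,s_a$. Put $W_{i,v}(\zeta)=s_i((i,\zeta),v)$. For a variable $A$ of $(i,v)$, let $\hat A$ be the average of $\mathbb E_\zeta[W_{i,v}(\zeta)\zeta_t]$ over $t\in B(A)$. Where $\iota=i$, the pins make $s_1\cdots s_a$ equal to $s_i$. The best $s_0$ takes an absolute value for each $x$. So $a2^a$ times the objective equals
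$$\sum_{i=1}^a\mathbb E_v\Bigl[\frac1M\sum_A|B(A)|\,|\hat A|\Bigr]+\frac\eta2\,\mathbb E_x\Bigl[|w(x)|\,\bigl|\hat A_0(x)+\sigma(x)\hat A_1(x)\bigr|\Bigr],\tag{2}$$
where $v$ and $x$ range over old views and old questions.

Let $\gamma=\mathbb E|\sum_t\zeta_t|/M=\Theta(M^{-1/2})$. Given a strategy $m$ and a pair $(i,v)$, put $m_t=m(A)$ for $t\in B(A)$, and $S=\sum_tm_t\zeta_t$. By symmetry $\mathbb E[\operatorname{sgn}(S)\zeta_t]=\gamma m_t$. Thus the choice $W_{i,v}=\operatorname{sgn}S$ gives $\hat A=\gamma m(A)$. For signs $u,u'$ we have $|u+u'|=1+uu'$. An optimal $m$ therefore makes (2) equal to
$$a\gamma+\frac{\eta\gamma}2\bigl(\mathbb E|w|+\operatorname{val}(G)\bigr).\tag{3}$$

Conversely, take arbitrary tables and let $m(A)=\operatorname{sgn}\hat A$, breaking ties arbitrarily. For each $(i,v)$ let $\rho=\Pr[W_{i,v}\ne\operatorname{sgn}S]$. The sum $S$ is odd and takes each value with probability at most $M^{-1/2}$. Hence $\Pr[|S|\le\rho\sqrt M/4]\le\rho/2$. The first bracket in (2) is then
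$$\frac{\mathbb E[W_{i,v}S]}M=\gamma-\frac2M\,\mathbb E\bigl[|S|\,\mathbf 1[W_{i,v}\ne\operatorname{sgn}S]\bigr]\le\gamma-\frac{\rho^2}{4\sqrt M}.$$
Bessel's inequality gives $\sum_t(\mathbb E[W_{i,v}\zeta_t]-\gamma m_t)^2\le4\rho$. Using $\mu(A)\le|B(A)|/N$, Cauchy–Schwarz, and $M\le5N$, we obtain
$$\sum_A\mu(A)\,|\hat A-\gamma m(A)|\le\frac{2\sqrt{\rho M}}{N}\le\frac{10\sqrt\rho}{\sqrt M}.$$
This bounds the effect of replacing each $\hat A$ by $\gamma m(A)$ in the second part of (2). So (2) exceeds (3) by at most
$$\frac a{\sqrt M}\max_{\rho\ge0}\Bigl(5\eta\sqrt\rho-\frac{\rho^2}4\Bigr)=O(\gamma\eta^{4/3}).$$
The lemma follows with $\theta=\eta\gamma/(a2^{a+1})$. ■

**Lemma 2.4 (Removing Pins)** *Adding one point to each coordinate turns a pinned array $K$ into an unpinned array of value $C+2^{-(a+1)}\operatorname{val}(K)$. The number $C$ and the new entries depend only on the pins and the distributions.*

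**Proof:** We remove the pins of $s_0,\dots,s_a$ in order. At step $i$, add to $X_i$ a point $*$ of mass $1/2$. Where $x_i=*$, set $K(x)=\mathbf 1[x_{-i}\in Z_i]$. For each $k>i$, pin all entries of $s_k$ with $x_i=*$. Then release $s_i$.

We claim that the new value is half the old value plus half the measure of $Z_i$. Extending an old solution by ones attains this.

Now take any new solution. For each $k<i$, the restriction of $s_k$ to $x_i=*$ is a function that depends on neither $x_i$ nor $x_k$. Multiply both $s_k$ and $s_i$ by it. The product of the tables is unchanged, and no pin is violated. Afterwards every table other than $s_i$ equals 1 where $x_i=*$.

If $s_i=-1$ at an entry of $Z_i$ of measure $\nu$, change it to 1. This gains $\nu$ where $x_i=*$ and loses at most $\nu$ elsewhere. So some optimal solution obeys the old pins, which proves the claim. ■

### 2.3 The Complete Reduction

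**Theorem 2.5** *Fix $\beta\in(0,1)$. From a one-player game $G$ of length $N$, one can construct in time $2^{O(\sqrt N)}|G|^{O(1)}$ an instance $K$ of* SWITCH($a$) *and numbers $C$ and $\theta=\Omega(N^{-1/2^a-3/d})$ such that*
$$|\operatorname{val}(K)-C-\theta\operatorname{val}(G)|\le\beta\theta.$$
*The universe $V$ and the numbers $C,\theta$ do not depend on the signs of the weights of $G$. Each element of $V$* carries *at most one term of $G$, and all terms are carried equally often. The entry $K(v_0,\dots,v_a)$ depends on the signs only through the sign of the term carried by $v_1$.*

**Proof:** Apply Lemma 2.2 $a-1$ times. This gives $a$ players and length $O(N^{1/2^{a-1}})$, and the product of the factors $\theta$ is $\Omega(N^{-3/d})$. Apply Lemma 2.3 with a small constant $\eta$, and then Lemma 2.4. We obtain an unpinned array $K_0$ with entries in $[-1,1]$ that satisfies the required estimate with $\beta/2$ in place of $\beta$.

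Splitting a point into copies does not change the value. Indeed, a solution lifts to the copies, and restricting a solution to one random copy of each point preserves its value in expectation. So we may make every $X_i$ uniform, at polynomial cost.

It remains to obtain entries $\pm1$. Let $P$ be a prime and let $V=X_0\times\dots\times X_a\times\mathbb Z_P$. Given $v_0,\dots,v_a\in V$, let $x_i$ be the $X_i$-component of $v_i$ and let $y_i$ be its $\mathbb Z_P$-component. Set $K(v_0,\dots,v_a)=1$ if the residue of $y_0\cdots y_a$ is less than $\lfloor P(1+K_0(x))/2\rfloor$, and $-1$ otherwise.

As a function of $y_0\cdots y_a$, this entry has constant Fourier coefficient within $2/P$ of $K_0(x)$. Its other coefficients have total absolute value $O(\log P)$. For $t\neq0$ and any $\pm1$ tables, $a$ applications of Cauchy–Schwarz, as in [BNS92], give
$$\Bigl|\mathbb E_y\,e^{2\pi\mathrm i\,ty_0\cdots y_a/P}\prod_is_i(y_{-i})\Bigr|^{2^a}\le\Pr_{y,y'}\Bigl[\prod_{i=1}^a(y_i-y_i')=0\Bigr]\le\frac aP.$$
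Apply this with all the other components of $v_0,\dots,v_a$ fixed. It shows that $|\operatorname{val}(K)-\operatorname{val}(K_0)|=O(P^{-1/2^a}\log P)$. Some $P=N^{O(1)}$ makes this at most $\beta\theta/2$.

An element carries the term of $G$ named by its $X_1$-component, unless that component was added in Lemma 2.3 or 2.4. In every step, the sets, variables, absolute weights, pins and constants are independent of the signs. A sign affects only the weights and entries lying over its own question. This gives the remaining assertions. ■

## 3 Applications

In both proofs below, choose $d$ so that $p(2^{-a}+3/d)<1$. Then any $\epsilon=\Omega(\theta)$ satisfies $\epsilon^{-p}=O(N^{1-\delta})$ for some fixed $\delta>0$.

### 3.1 Sample Size

**Proof of Theorem 1.3:** Let $G$ have one term for each edge of the complete bipartite graph with $N$ vertices on each side. We consider two distributions of weights.

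- *Planted:* the vertices get independent random signs, and each weight is the product of the signs at its ends. The value is 1.
- *Random:* the weights are independent random signs. By Hoeffding's inequality, the value exceeds $1/2$ with probability at most $4^Ne^{-N^2/8}$.

Apply Theorem 2.5 with $\beta=1/10$. An estimate of $\operatorname{val}(K)$ within $\theta/10$ distinguishes value 1 from value at most $1/2$. The supposed algorithm finds such an estimate while touching $q\le N/10$ elements, if $N$ is large.

Split elements into copies so that $|V|\ge N^3$, and rename them by a random permutation. Whenever the algorithm touches a new element, reveal its identity and the sign of the edge it carries. This information determines every entry that the algorithm reads. Whatever the algorithm does, the identities form a uniformly random sequence of distinct elements, independent of the weights. This sequence is within statistical distance $o(1)$ of $q$ independent elements.

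Among the edges carried by $q$ independent elements, the expected number of cycles is at most
$$\sum_{k\ge2}N^{2k}(q/N^2)^{2k}<0.001.$$
On a forest, both distributions give independent random signs. So the algorithm's outputs in the two cases are within statistical distance $0.001+o(1)$. Success probability $2/3$ would require distance $1/3-o(1)$. ■

### 3.2 Running Time

We use the following consequence of Dinur's PCP theorem [Din07], stated in [MIT26, Corollary 5.1 and Theorem 7.1]. Under SH there is a constant $\rho>0$ such that, for every $\delta>0$, no algorithm running in time $O(2^{m^{1-\delta}})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\rho)m$ clauses can be satisfied. Under randomized SH this holds for randomized algorithms.

**Proof of Theorem 1.4:** In $\pm1$ variables, the number of satisfied clauses is a constant plus at most $7m$ monomials of degree 1, 2 or 3, with coefficients in $[-1,1]$. Multiply every monomial of odd degree by one new variable $u_0$. This is the substitution $u_i\mapsto u_iu_0$, so the maximum is unchanged.

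Place all these variables on side 0. Replace each monomial by its own gadget from Lemma 2.1, with $h\le2$ and with $\sigma$ the sign of the coefficient. Scale the gadget by $1/18$ of the absolute value of the coefficient. The result is a one-player game with $O(m)$ terms and length $N=O(m)$. Its value is a known constant plus a known $\Omega(1)$ multiple of the largest satisfiable fraction of clauses.

Apply Theorem 2.5 with a small constant $\beta$. An estimate of $\operatorname{val}(K)$ within $\beta\theta$ decides the gap problem. The supposed algorithm finds one in time $2^{O(m^{1-\delta})}2^{O(\sqrt m)}$, a contradiction. ■

## 4 A Matching Approximation Scheme

Fix $r$ and a finite alphabet $\Sigma$. A *program of arity* $k\le r$ has finite sets $X_1,\dots,X_r$. A solution $s$ consists of a table $s_I:\prod_{i\in I}X_i\to\Sigma$ for each $I\subseteq[r]$ with $|I|\le k$. Its value is
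$$\operatorname{val}(s)=\mathbb E_x\,K\bigl(x;(s_I(x_I))_I\bigr),$$
where $x$ is uniform and $K$ takes values in $\{-1,0,1\}$. Let OPT be the largest value. A *query* at $x$ returns the function $K(x;\cdot)$. Every partite MAX-SNP problem has this form, and a query reads $O(1)$ input entries.

Write $\|Z\|=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$. Put
$$R_t=\epsilon^{-2^{t+1}},\qquad\text{so that }R_t^2=R_{t+1}.$$

**Definition 4.1** *A* pattern *$\pi$ consists of a set $J\subseteq[r]$, its* scope, *and a fixed element, or* anchor, *in each coordinate outside $J$. Filling the scope from $x$ gives a point $\pi[x]$. A* design of order $k$ *is a list of patterns with scopes of size at most $k$, of which $\tilde O(R_{k-j})$ have scopes of size $j$, for each $j$. A* local rule *on the design computes each entry $s_I(x_I)$ from the queries at the points $\pi[x]$ with $\operatorname{scope}(\pi)\subseteq I$.*

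**Theorem 4.2** *For programs of arity $k$ one can draw, without looking at $K$, a design of order $k$, a local rule defining a solution $s$, and an estimator $v$ that uses only the patterns of empty scope, such that for every $K$,*
$$\|v-\mathrm{OPT}\|\le\epsilon\qquad\text{and}\qquad\|\mathrm{OPT}-\operatorname{val}(s)\|\le\epsilon.$$
*For $k\geq1$, the estimator touches $\tilde O(R_{k-1})$ elements, and $v$ or any entry of $s$ can be computed in time $2^{\tilde O(R_{k-1})}$.*

Theorem 1.5 is the case $k=a$, by Chebyshev's inequality. The proof is by induction on $k$. For $k=0$ a solution is a single symbol, and we take the symbol that does best on $O(\epsilon^{-2})$ random points. Assume now that $k\ge1$ and that the theorem holds for $k-1$.

### 4.1 Sweeps

Fix a coordinate $i$, an element $y\in X_i$, and the collection $W$ of all tables $s_I$ with $i\notin I$. Choosing the entries $s_I(y,\cdot)$ with $i\in I$ is then a program of arity $k-1$ on the other coordinates. We call it the *link* of $y$. A query to the link needs one query to $K$ and one entry of each table in $W$. The positions of these entries do not depend on $y$.

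Let $U_i$ and $T_i$ be lists of elements of $X_i$, with repeated elements treated as distinct. Consider the program on the hybrid domains
$$H_i=T_1\times\dots\times T_i\times U_{i+1}\times\dots\times U_r.$$
Let $f_i(y;W)$ be the optimum of the link of $y\in X_i$, with the other coordinates ranging as in $H_i$. Put
$$\Delta_i=\max_W\bigl|\mathbb E_{y\in U_i}f_i(y;W)-\mathbb E_{y\in T_i}f_i(y;W)\bigr|.$$
Different elements $y$ control disjoint entries. So the maxima over $W$ of these two averages are $\mathrm{OPT}(H_{i-1})$ and $\mathrm{OPT}(H_i)$, and
$$|\mathrm{OPT}(H_0)-\mathrm{OPT}(H_r)|\le\sum_i\Delta_i.\tag{4}$$

A *sweep from $U$ to $T$* turns a solution $s^0$ on $H_0$ into solutions $s^i$ on $H_i$, for $i=1,\dots,r$. Stage $i$ keeps the tables $W$ of $s^{i-1}$ that avoid $i$. It draws one fresh design and rule for arity $k-1$, and applies them to the link of every $y\in T_i$.

Let $e_i\ge0$ be the average amount by which these link solutions fall short of optimal. By induction $\|e_i\|\le\epsilon$. We have $\operatorname{val}(s^{i-1})\le\mathbb E_{U_i}f_i$ and $\operatorname{val}(s^i)=\mathbb E_{T_i}f_i-e_i$. Therefore
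$$\operatorname{val}(s^r)\ge\operatorname{val}(s^0)-\sum_i(\Delta_i+e_i).\tag{5}$$

To bound $\Delta_i$ we use symmetrization and Dudley's entropy bound ([Dud67]; see [SST10] for the truncated form). Suppose a class of $[-1,1]$-valued functions has a $\gamma$-cover of size $\mathcal N(\gamma)$ in $L_2(\nu)$, for every distribution $\nu$. Then, on $q$ independent samples, the expected largest gap between empirical and true means is
$$O\Bigl(\epsilon+q^{-1/2}\int_\epsilon^1\sqrt{1+\log\mathcal N(\gamma)}\,d\gamma\Bigr)\qquad\text{for every }\epsilon\in(0,1/2).\tag{6}$$

**Lemma 4.3 (Pool Lemma)** *Let $p\ge2$. Suppose that for every $\gamma$, the optimum of a link can be estimated with root mean square error $\gamma$ from $\tilde O(\gamma^{-p})$ nonadaptive queries. Let $T_i=X_i$, and let each $U_i$ consist of $q$ independent uniform elements. Then some $q=\tilde O(\epsilon^{-p})$ gives $\|\Delta_i\|=O(\epsilon)$ for all $i$.*

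**Proof:** Condition on $U_{i+1},\dots,U_r$. The class of functions $f_i(\cdot;W)$ is then fixed, and $U_i$ is independent of it. Fix $\nu$ and take a maximal family of these functions at pairwise distances greater than $4\gamma$. This family is a $4\gamma$-cover.

Run the estimator on all links, using the same coins. This gives a function of $y$ whose mean squared distance from $f_i(\cdot;W)$ is at most $\gamma^2$. By Markov's inequality, some setting of the coins gives distance at most $2\gamma$ for at least half of the family. These members give distinct functions.

With the coins fixed, the function depends on only $\tilde O(\gamma^{-p})$ entries of $W$. Hence $\log\mathcal N(4\gamma)=\tilde O(\gamma^{-p})$. The integral in (6) is $\tilde O(\epsilon^{1-p/2})$, so a suitable $q=\tilde O(\epsilon^{-p})$ with $q\ge\epsilon^{-2}$ gives $\mathbb E\Delta_i=O(\epsilon)$. Changing one element of $U_i$ changes $\Delta_i$ by at most $2/q$, so its variance is $O(1/q)$ by the Efron–Stein inequality. ■

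### 4.2 Counting the Guesses

Add $i$ to the scope of each pattern drawn at stage $i$, making it a pattern on $[r]$. Each stage then has $\tilde O(R_{k-t})$ patterns with scope of size at least $t$.

An entry $s^i_I(z)$ with $i\in I$ is computed as follows. Each stage-$i$ pattern $\pi$ with scope in $I$ queries $K$ at $\pi[z]$. It also *calls* the entries $s^{i-1}_{I'}(\pi[z]_{I'})$ with $i\notin I'$. A call *passes down* the coordinates of $z$ in $I'\cap\operatorname{scope}(\pi)$ and fills the rest of $I'$ with anchors of $\pi$. Coordinate $i$ is in the scope but is never passed down. The called entry was produced at the last stage before $i$ that belongs to $I'$. If there is no such stage, it is an entry of $s^0$.

Unfold this recursion from the entries $s^r_I(x_I)$, treating $x$ as symbolic. Each coordinate of an entry or query that we reach is either *free*, meaning a coordinate of $x$, or an anchor. The pattern that introduced an anchor is its *source*. An entry with no free coordinate is *closed*. The shape of the unfolding does not depend on $K$ or on the values of the entries.

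**Lemma 4.4 (Counting Lemma)**

(a) *If $s^0$ is given by a local rule on a design of order $k$, then so is $s^r$.*

(b) *For arbitrary $s^0$, stop the unfolding at closed entries. Then only $\tilde O(R_{k-1})$ closed entries are reached. Every guess $\tau$ of their values defines a local rule $s^\tau$ on one common design of order $k$, and the correct guess gives $s^r$.*

**Proof:** We first show that every entry of $s^0$ that is reached is closed. We claim that the free coordinates of an entry produced at stage $i$ are all at most $i$. This holds at the start, where $i=\max I$. A call from stage $i$ then passes down only free coordinates smaller than $i$. If it passes down any, the called entry was produced at stage $\max\{c\in I':c<i\}$, which is at least each of them. This proves both statements.

For (a), treat the design of $s^0$ as a stage 0 whose patterns make no calls. Consider a query made by a pattern $\pi$ and having $j$ free coordinates. The other coordinates in the scope of $\pi$ hold inherited anchors. Let their distinct sources be $\pi_1,\dots,\pi_g$, in the order in which the unfolding met them.

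The call made by $\pi_h$ passed down the $j$ free coordinates and at least one anchor from each of $\pi_1,\dots,\pi_{h-1}$. The scope of $\pi_h$ also contains its stage coordinate, which was not passed down. Thus
$$|\operatorname{scope}(\pi_h)|\ge j+h,\qquad|\operatorname{scope}(\pi)|\ge j+g.\tag{7}$$
The query is determined by $\pi,\pi_1,\dots,\pi_g$ and the origin of each coordinate. There are $O(1)$ choices for $g$ and the origins. So the number of such queries is
$$\tilde O\bigl(R_{k-j-1}R_{k-j-2}\cdots R_{k-j-g}\cdot R_{k-j-g}\bigr)=\tilde O(R_{k-j}),\tag{8}$$
where the product collapses from the right because $R_t^2=R_{t+1}$. Regard each query as a pattern whose scope is its set of free coordinates. By (8) these patterns form a design of order $k$. Those used for $s^r_I$ have scope in $I$. This proves (a).

For (b), the queries are counted in the same way. Apart from the single entry $s_\emptyset$, a closed entry is reached when some pattern $\pi$ calls it during the computation of an entry that has a free coordinate. Let $\pi_1,\dots,\pi_g$ be the sources, in order, of the anchors passed down in this call.

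Each $\pi_h$ passed down that free coordinate and anchors from $\pi_1,\dots,\pi_{h-1}$, so its scope has size at least $h+1$. The scope of $\pi$ contains its stage coordinate and at least $g$ others. These are the inequalities (7) with $j=1$. So (8) bounds the number of closed entries by $\tilde O(R_{k-1})$. Nothing else about $s^0$ is used, because all of its entries that are reached are closed. ■

### 4.3 The Algorithm

> 1. Draw *pools* $U_1,\dots,U_r$, each of $q=\tilde O(R_{k-1})$ independent uniform elements.
> 2. Draw the designs and rules for a sweep from $U$ to $U$. Form the solutions $s^\tau$ of Lemma 4.4(b), one for each guess $\tau$.
> 3. Draw $\tilde O(R_0R_{k-1})$ random test points from $U_1\times\dots\times U_r$. Let $\tau^*$ be the guess with the best average payoff on them, and let $v$ be that average.
> 4. Starting from $s^{\tau^*}$, perform a fresh sweep from $U$ to $X$. Let $s$ be the result.
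>
> **Figure 1:** The algorithm for arity $k$.

**Proof of Theorem 4.2:** We first bound the errors. By induction, Lemma 4.3 applies with $p=2^k$. By (4), the optimum $\mathrm{OPT}(U)$ on the pools satisfies $\|\mathrm{OPT}(U)-\mathrm{OPT}\|=O(\epsilon)$.

For the analysis, start the sweep of Step 2 from an optimal solution on the pools. Here every $\Delta_i$ is 0, and some guess reproduces the outcome of the sweep. So (5) gives $\|\mathrm{OPT}(U)-\max_\tau\operatorname{val}(s^\tau)\|\le r\epsilon$.

There are $2^{\tilde O(R_{k-1})}$ guesses. By Hoeffding's inequality and a union bound, Step 3 estimates all their values within $\epsilon$, except with probability $\epsilon^2$. So both $v$ and $\operatorname{val}(s^{\tau^*})$ are within $O(\epsilon)$ of OPT in the norm $\|\cdot\|$. By (5) and Lemma 4.3, so is $\operatorname{val}(s)$. Rescaling $\epsilon$ gives the stated bounds.

Next we count the queries in Step 3. They are the same for all guesses.

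- The test points themselves account for $\tilde O(R_0R_{k-1})$ queries.
- Patterns of empty scope account for $\tilde O(R_k)$.
- A pattern with scope of size 1 can be filled in only $q$ ways. These patterns account for $\tilde O(R_{k-1}^2)$.
- Patterns with larger scope exist only if $k\ge2$. They account for $\tilde O(R_{k-2})$ per test point, or $\tilde O(R_0R_{k-2}R_{k-1})$ in all.

Each count is $\tilde O(R_k)$. Add all these queries to the design as patterns of empty scope. They determine $v$ and $\tau^*$, so $s^{\tau^*}$ is given by a local rule on a design of order $k$. By Lemma 4.4(a), so is $s$. No choice of a pattern depended on $K$, and $v$ touches only the pools.

The unfoldings have bounded depth and branching polynomial in $1/\epsilon$. Together with the inductive time bound and the enumeration of guesses, this gives time $2^{\tilde O(R_{k-1})}$. ■

### 4.4 The Number of Queries

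**Proof of Theorem 1.6:** Suppose such an algorithm exists. We may assume $p\ge2$. Taking the median of $O(\log(1/\gamma))$ runs and clipping it to $[-1,1]$ gives root mean square error $\gamma$ from $\tilde O(\gamma^{-p})$ nonadaptive queries.

Every link of an instance of SWITCH($a+1$) is an instance of SWITCH($a$), once points are split into copies to equalize the side lengths. So Lemma 4.3 applies. By (4), the optimum on pools of $\tilde O(\epsilon^{-p})$ elements estimates SWITCH($a+1$). Since $p<2^{a+1}$, this contradicts Theorem 1.3. ■

## 5 Conclusion

Exhaustive sampling extends to partite MAX-SNP problems of every arity. Each increase in arity squares the worst-case sample size and, under SH, the exponent of the running time.

Our lower bounds apply to MAX-SNP as a class, but our matching algorithm covers only partite problems. When a relation occurs with several argument tuples, the choices of different elements interact within a stage, and (5) no longer follows. We do not know whether $2^a$ remains the right exponent in that case. We also do not know whether adaptive algorithms can beat the bound of Theorem 1.6, or whether the exponent $2^a$ already occurs when the input is a graph.

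## References

[AFKK03] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 67:212–243, 2003.

[AIM14] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[AKK95] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *Proc. STOC*, 1995.

[ALMO08] A. Ambainis, D. Leung, L. Mančinska, and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

[AS98] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *JACM*, 45, 1998.

[BF90] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *Proc. STACS*, 1990.

[BK26] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[BNS92] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 45, 1992.

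[CFL83] A. Chandra, M. Furst, and R. Lipton. Multi-party protocols. In *Proc. STOC*, 1983.

[CS26] G. Carenini and C. Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276, 2026.

[Din07] I. Dinur. The PCP theorem by gap amplification. *JACM*, 54, 2007.

[Dud67] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis*, 1, 1967.

[Dum24] A. Dumitrescu. Geometric variants of the Gale–Berlekamp switching game. arXiv:2412.16994, 2024.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 45, 1998.

[KM15] M. Karpinski and R. Markó. Explicit bounds for nondeterministically testable hypergraph parameters. arXiv:1509.03046, 2015.

[LV13] L. Lovász and K. Vesztergombi. Non-deterministic graph property testing. *Combinatorics, Probability and Computing*, 22, 2013.

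[MIT26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[MS08] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. In *Proc. SODA*, 2008.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43:425–440, 1991.

[RV07] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *JACM*, 54, 2007.

[SH90] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.

[SST10] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Proc. NIPS*, 2010.
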